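\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\Tail}{\mathsf T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When Diffusion Models Can Be Learned in Polynomial Time:\\
An Information-Based Theory for Arbitrary Latent Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

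\begin{document}
\maketitle

\begin{abstract}
A diffusion sampler needs few steps when the data are a low-information latent variable plus Gaussian noise, provided an accurate score is supplied. We show that information also governs the cost of learning. Let $Z=U+\eps G$ in $\R^d$, where the law of $U$ is arbitrary, and let $\imath$ be the information density of $(U,Z)$. One algorithm, given samples of $Z$ alone, runs in time $\poly(d,e^h,1/\xi)$ and returns a density with squared Hellinger error at most $\PP(\imath>h)+\xi$. A converse shows that this is optimal up to a polynomial for every class of latent laws defined by a support constraint. If any estimator attains risk $r$ on such a class from $N$ samples, our algorithm attains risk $2r+\xi$ in time $\poly(d,N,1/\xi)$, without knowing the class. In particular, continuous mixtures over $k$ balls of radius $O(\eps\sqrt{\log k})$ can be learned in polynomial time, and so can their scores. The previous bound for these models was quasi-polynomial, even for constant radius.
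\end{abstract}

\section{Introduction}

A diffusion model has two costs: learning the score from data, and simulating the reverse process with that score. The second cost is now well understood, and it need not grow with the ambient dimension. Aghapour and Bayraktar \cite{AB} consider data
\[
Z=U+\eps G,\qquad U=\mu_J,
\]
with a discrete latent code $J$. They bound the KL error of a $K$-step sampler by an initialization term, a term $\widetilde O(H(J)/K)$, and the score error $e_{\rm apx}/2$. The last term is assumed to be small. Their theory therefore leaves open whether a compact latent description makes the model easy to learn.

Finite mixtures have recently become learnable in polynomial time \cite{TH}. But finiteness is an idealization. A latent variable may vary continuously around each code, lie on a manifold, or have a rare part with no structure. For latent laws supported on $k$ balls, Gatmiry, Kelner and Lee \cite{GKL} gave a quasi-polynomial diffusion-based learner. They expected that a faster algorithm would have to be specific to finite mixtures.

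This leads to our question: is every low-information latent model efficiently learnable, whatever its geometry? We prove that it is. Let $U$ have any law $\nu$, let $p$ be the density of $Z$, and let $\imath(U;Z)$ be the information density, whose mean is the mutual information. Theorem~\ref{thm:main} gives an estimator with
\[
\Hel^2(\widehat p,p)\le \PP\bigl(\imath(U;Z)>h\bigr)+\xi
\qquad\text{in time}\qquad \poly(d,e^h,1/\xi).
\]
The exponent of the polynomial is an absolute constant, and nothing is assumed about $\nu$.

This bound matters for two reasons. First, the same tail probability gives a statistical lower bound. Theorem~\ref{thm:opt} deduces that, for every class of latent laws specified by their possible supports,
\[
\text{learnable from polynomially many samples}
\iff
\text{learnable in polynomial time},
\]
and that a single algorithm serves all these classes. Second, the bound supplies the missing score guarantee. Theorem~\ref{thm:diff} learns scores with which the sampler of \cite{AB} has small KL error. Its number of steps is proportional to the logarithm of an effective number of components, and its training time is polynomial in that number.

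The main difficulty is that high moments of $\nu$ need not have low rank, or even exist. Even for the uniform law on a sphere, the tensors $U^{\otimes m}$ are far from every subspace of small dimension. We instead find small subspaces that contain all their \emph{averages} over events of non-negligible probability. To do so, we split each observation into independent complex-valued copies and use some copies to test the others. Anti-concentration shows that the test controls every possible latent value, however distant. The subspaces let us locate all heavy regions of $\nu$. They also give a small linear model for the density, which we fit by an objective whose stationary points all tolerate the unstructured remainder.

\section{Related Work}

\paragraph{Sampling with a given score.}
Information-theoretic discretization bounds appear in \cite{RP,AB,Wai}. Rate--distortion versions appear in \cite{Wai} and in the later version of \cite{AB}. With sufficiently accurate scores, the worst-case number of score queries is $\widetilde\Theta(\sqrt d)$ \cite{XP,CCC,WZ}. These results start from a score oracle. The discretization estimate used in Theorem~\ref{thm:diff} follows \cite{RP,AB}; our contribution there is the learner.

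\paragraph{Finite Gaussian mixtures.}
Diakonikolas and Kane \cite{DK20} learned mixtures of $k$ identity-covariance Gaussians in quasi-polynomial time. Li and Liu \cite{LL} introduced the recursive compression of moment tensors. Diakonikolas and Kane \cite{DK24} developed it into a polynomial-time density estimator for $k$ means in one ball of radius $O(\sqrt{\log k})$. We use their recursive representation. For recent work on polynomial-time density estimation of finite mixtures, see \cite{TH} and also \cite{PSD}. We claim no novelty for that special case.

Discretizing $\nu$ does not by itself reduce our problem to the finite case. Replacing $\nu$ by $k$ random atoms generally costs at least order $1/k$ in squared Hellinger distance. This is not negligible for a learner that takes $\poly(k)$ samples.

\paragraph{General mixing distributions.}
Nonparametric maximum likelihood has near-parametric Hellinger risk for compactly supported mixing laws in fixed dimension \cite{SG}. The closest algorithmic result in high dimension is \cite{GKL}. For $k$ balls of radius $\rho\eps$, its running time is
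\[
d^{\,O((\log^3(1/\xi)+\rho^6)\log^4(1/\xi))},
\]
where $\xi$ must in particular be smaller than $1/d$ and than a minimum local mass. Our bound is $\poly(d,k,e^{\rho^2},1/\xi)$, with no mass or diameter condition. From \cite{GKL} we take the idea of maintaining approximate centers over a decreasing sequence of scales. Score learning for mixtures with general covariances is studied in \cite{CKS}, and statistical query lower bounds for such mixtures are proved in \cite{DKS17}.

\paragraph{Techniques.}
Tails of the information density govern channel resolvability \cite{HV}, and our converse adapts the random-codebook argument of that theory. Our rounding step is related to conditioning arguments for de Finetti theorems \cite{BH} and to Gaussian reweighting in tensor decomposition \cite{BKS}. Our density model is the square root of a positive semidefinite model \cite{MBR}. We optimize it by the nonconvex Frank--Wolfe method \cite{LJ}.

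\medskip
Section~\ref{sec:setup} defines the model and outlines the learner. Section~\ref{sec:analysis} states the theorems and the lemmas behind them. The appendices contain the remaining proofs.

\section{Problem Setup and Learning Procedure}\label{sec:setup}

Write $\varphi_v$ for the density of $\mathcal N(0,vI_d)$ and $\varphi=\varphi_1$. For a probability measure $\nu$ on $\R^d$, let $p=\nu*\varphi_{\eps^2}$ be the density of $Z=U+\eps G$, where $U\sim\nu$ and $G\sim\varphi$ are independent. Define
\[
\imath(u;z):=\log\frac{\varphi_{\eps^2}(z-u)}{p(z)},\qquad
\Tail_\nu(h):=\PP\bigl(\imath(U;Z)>h\bigr),\qquad
\chi(\nu):=\E e^{\imath(U;Z)}.
\]
We call $\chi(\nu)$ the effective number of components. The inequalities of Jensen and Markov give
\begin{equation}\label{eq:chi}
I(U;Z)\le\log\chi(\nu),\qquad \Tail_\nu(h)\le\chi(\nu)e^{-h}.
\end{equation}
Our loss is $\Hel^2(p,p')=1-\int\sqrt{pp'}$. It satisfies $\Hel^2\le\mathrm{TV}\le\sqrt{2\Hel^2}$. Balls $B(u,r)$ are closed, and tensors carry the Euclidean norm. Running times count real arithmetic operations, with elementary functions, random draws and symmetric eigendecomposition as polynomial-cost primitives. They also bound the number of samples.

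The forward process has density $p_t=p*\varphi_t$ and score $s_t=\nabla\log p_t$. Take times $t_0>\dots>t_K=0$ and put $\eta_k=1/(t_k+\eps^2)$. Given estimated scores, set $\widehat M_k(x)=x+\widehat s_{t_k}(x)/\eta_k$. In the variables $Y_k=\eta_kX_k$, the latent-posterior update of \cite{AB} is
\begin{equation}\label{eq:sampler}
\widehat Y_k=\widehat Y_{k-1}+(\eta_k-\eta_{k-1})\,\widehat M_{k-1}(\widehat Y_{k-1}/\eta_{k-1})
+\sqrt{\eta_k-\eta_{k-1}}\;G_k ,
\end{equation}
with independent standard Gaussians $G_k$. We start from $\widehat Y_0\sim\varphi_{\eta_0}$ and output $\widehat Y_K/\eta_K$.

The learner represents subspaces of tensors implicitly. A \emph{chain} of length $n$ and width $D$ is a sequence of linear maps
\[
O_0=1,\qquad O_m=V_m(O_{m-1}\otimes I_d):(\R^d)^{\otimes m}\to\R^{D_m},\qquad 1\le m\le n,
\]
where $D_0=1$, $D_m\le D$, and $V_m$ is a real $D_m\times D_{m-1}d$ matrix with orthonormal rows. We allow $D_m=0$. The matrix $\Pi_m=O_m^\top O_m$ is an orthogonal projection. Only the $V_m$ are stored, and $O_m(x_1\otimes\dots\otimes x_m)$ can be computed in time $\poly(n,d,D)$.

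The learner has three stages.
\begin{enumerate}
\item It finds a finite set $\cC$ of \emph{anchors} near all heavy regions of $\nu$.
\item At each anchor it builds a chain and converts it into polynomial features. Together these form a feature map $\Psi$.
\item With $q=|\cC|^{-1}\sum_{c\in\cC}\varphi_{\eps^2}(\cdot-c)$, it fits a density proportional to $q\,(w_0^2+\Psi^\top A\Psi)^{1/2}$. Here $A\succeq0$, and $w_0$ is a small regularizer.
\end{enumerate}
Each subroutine has a polynomial budget. If a budget is exceeded, the learner returns a fixed Gaussian.

\section{Analysis of the Proposed Learner}\label{sec:analysis}

\begin{assumption}[Gaussian observation noise]\label{ass}
The learner knows $\eps>0$ and receives independent samples of $Z=U+\eps G$. The law $\nu$ of $U$ is an arbitrary unknown probability measure on $\R^d$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there is an algorithm that takes $h\ge0$ and $\xi\in(0,1)$, runs in time $\poly(d,e^h,1/\xi)$, and outputs a density $\widehat p$. With probability at least $1-\xi$,
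\[
\Hel^2(\widehat p,p)\le\Tail_\nu(h)+\xi .
\]
On the same event, $\widehat p$ can be evaluated up to normalization, and sampled to total variation error $\xi$, in expected time $\poly(d,e^h,1/\xi)$.
\end{theorem}

Call a class $\cF$ of latent laws \emph{hereditary} if, for each $\nu\in\cF$, it contains every finitely supported probability measure on the support of $\nu$. For any family of sets, the laws whose support lies in some member of the family form a hereditary class. Examples of such families are the $k$-point sets, the unions of $k$ balls, the manifolds of given dimension, reach and volume, and the ranges of networks with a given architecture. Let
\[
\mathcal R_N(\cF):=\inf_{\widetilde p}\ \sup_{\nu\in\cF}\ \E\,\Hel^2(\widetilde p,\nu*\varphi_{\eps^2}).
\]
The infimum is over all density estimators that use $N$ samples. They may depend on $\cF$, use unlimited computation, and even observe the latent variables $U_1,\dots,U_N$.

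\begin{theorem}\label{thm:opt}
Let $\cF$ be hereditary, $N\ge1$, $\xi\in(0,1)$ and $h=\log(2N/\xi^3)$. Then
\[
\sup_{\nu\in\cF}\Tail_\nu(h)\le2\mathcal R_N(\cF)+3\xi .
\]
Consequently, the algorithm of Theorem~\ref{thm:main}, which does not depend on $\cF$, runs in time $\poly(d,N,1/\xi)$ and satisfies
\[
\sup_{\nu\in\cF}\E\,\Hel^2(\widehat p,p)\le2\mathcal R_N(\cF)+5\xi .
\]
\end{theorem}

\begin{theorem}\label{thm:diff}
Under Assumption~\ref{ass}, suppose that $h\ge\max\{1,\log\chi(\nu)\}$, $R\ge\E\norm Z^2$ and $\xi\in(0,1)$ are given. In time $\poly(d,e^h,1/\xi,\log(2R/\eps^2))$ one can construct a grid with
\[
K=O\Bigl(\frac h\xi\log\frac{2R}{\eps^2\xi}\Bigr)
\]
steps, together with score estimates that can be evaluated within the same time bound. With probability at least $1-\xi$ over the training, the output law $\widehat P$ of \eqref{eq:sampler} satisfies $\KL(p\,\|\,\widehat P)\le\xi$.
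\end{theorem}

\paragraph{Proof sketch.}
The theorems are proved in Appendices~\ref{app:main}, \ref{app:opt} and~\ref{app:diff}. By rescaling, we take $\eps=1$ in all lemmas, propositions and proofs. Lemma~\ref{lem:heavy} shows that, apart from mass about $\Tail_\nu(L)$, every latent point is the center of a ball of radius $O(\sqrt L)$ and mass $e^{-O(L)}$. A noisy sample locates such a ball only to distance about $\sqrt d$. Lemma~\ref{lem:chain} compresses the moments of $\nu$ around that guess, and Lemma~\ref{lem:round} extracts a direction that improves it. Iterating gives Proposition~\ref{prop:anchors}. A second use of Lemma~\ref{lem:chain} approximates the anchored part of $p$ by a linear model, and Lemma~\ref{lem:fit} fits that model in the presence of the remaining part.

\begin{lemma}\label{lem:heavy}
For every $\nu$ and $L>0$,
\[
\nu\bigl\{u:\nu(B(u,5\sqrt L))<e^{-2L}\bigr\}\le\Tail_\nu(L)+2e^{-L/2}.
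\]
\end{lemma}

\begin{proof}
Call the points of this set light, and let $E=\{U\text{ is light},\ \imath(U;Z)\le L\}$. It suffices to show that $\PP(E)^2\le3e^{-L}$. Let $U'$ be a conditionally independent copy of $U$ given $Z$, and let $E'$ be the corresponding event for $U'$. Then $\PP(E)^2\le\E[\PP(E\mid Z)^2]=\PP(E\cap E')$.

The law of $(U,G,U')$ has density $e^{\imath(U';Z)}$ with respect to the product law $\nu\otimes\varphi\otimes\nu$. Hence $\PP(\imath(U';Z)<-L)\le e^{-L}$. On the rest of $E\cap E'$ the density is at most $e^L$, and $\Delta=U'-U$ satisfies
\[
\ip\Delta G-\tfrac12\norm\Delta^2=\imath(U';Z)-\imath(U;Z)\ge-2L .
\]
Under the product law, the event that $U$ is light and $\norm\Delta\le5\sqrt L$ has probability at most $e^{-2L}$. If $\norm\Delta>5\sqrt L$, the display forces $\ip\Delta G/\norm\Delta\ge2\sqrt L$, which also has product probability at most $e^{-2L}$. Thus $\PP(E\cap E')\le e^{-L}+2e^Le^{-2L}$.
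\end{proof}

\begin{lemma}\label{lem:chain}
For each $\theta\in(0,1)$ there is $C_\theta\ge1$ with the following property. Let $c\in\R^d$, $n\ge1$, $r\ge\sqrt{C_\theta n}$ and $\delta,\beta\in(0,1)$, and put $a=(U-c)/r$. For every $\nu$, one can compute in time $\poly(d,2^n,1/\delta,1/\beta)$ a chain of length $n$ and width
\[
D\le C_\theta\,d\,n^2e^{4\theta n}\delta^{-4}
\]
such that, with probability at least $1-\beta$,
\[
\bigl\lVert(I-\Pi_m)\,\E[g(U)a^{\otimes m}]\bigr\rVert\le\delta\norm g_{L^2(\nu)}
\]
for all $m\le n$ and all $g\in L^2(\nu)$ that vanish outside $B(c,r)$.
\end{lemma}

It is essential that $\theta$ can be small, because the next lemma only applies to chains whose width grows at a small exponential rate.

\begin{lemma}\label{lem:round}
There is an absolute constant $c_0\in(0,1/5]$ and a randomized procedure with the following property. Given a chain with $D_n\ge1$, it outputs $n$ unit vectors in time $\poly(n,d,D)$. If a unit vector $v$ satisfies $\norm{O_nv^{\otimes n}}\ge2\sqrt{D_n}\,e^{-c_0n}$, then with probability at least $e^{-2n}$ some output is within $1/5$ of $v$ or $-v$.
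\end{lemma}

\begin{proposition}\label{prop:anchors}
There are absolute constants $C,L_0$ such that the following holds for every $\nu$. Given $\rho\ge0$ and $L\ge\max\{L_0,\log d\}$, one can compute in time $e^{O(L)}$ a nonempty set $\cC$ of at most $\lceil e^{3L}\rceil$ points. With probability at least $1-e^{-L}$, every $u$ with $\nu(B(u,\rho))\ge e^{-2L}$ is within $C(\rho+\sqrt L)$ of $\cC$.
\end{proposition}

These three statements are proved in Appendix~\ref{app:anchors}. The last ingredient does not use Gaussianity. It is proved in Appendix~\ref{app:fit}.

\begin{lemma}\label{lem:fit}
Let $S,\Lambda\ge1$ and $0<\beta\le1/5$. Suppose we can sample from densities $p$ and $q$, and evaluate a map $\Psi:\R^d\to\R^{D'}$ with $\E_q\norm\Psi^2\le S^2$. Suppose there are an unknown function $f_0\ge0$ and an unknown vector $\vartheta$ with
\[
p\ge f_0q,\qquad\norm{f_0}_{L^3(q)}\le\Lambda,\qquad\norm\vartheta\le\Lambda,\qquad
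\norm{\ip\vartheta\Psi-f_0}_{L^3(q)}\le\frac{\beta^3}{4\Lambda^2}.
\]
With $\poly(D',S,\Lambda,1/\beta)$ samples, evaluations and operations, one can compute an explicit function $w\ge\beta$ of $\Psi$ such that, with probability at least $1-\beta$,
\[
\E_qw\le1+5\beta,\qquad\E_q\sqrt{wf_0}\ge\E_qf_0-3\beta,\qquad\E_qw^2\le2+\Lambda^2S^2/\beta .
\]
\end{lemma}

\begin{remark}[Latent entropy]
If $U=\mu_J$ with weights $(\pi_j)$, then $\imath(U;Z)\le\log(1/\pi_J)$, so $\Tail_\nu(h)\le H(J)/h$. Every countable mixture considered in \cite{AB} with $\eps>0$ is therefore learned to squared Hellinger error $2\xi$ in time $\poly(d/\xi)\,e^{O(H(J)/\xi)}$. For general $\nu$, the bound $\PP(\imath<-t)\le e^{-t}$ gives $\E\imath_+\le I(U;Z)+1$. The same conclusion then holds with $I(U;Z)+1$ in place of $H(J)$.
\end{remark}

\begin{remark}[Continuous latent structure]
By \eqref{eq:chi}, error $\xi$ is reached in time $\poly(d,\chi(\nu),1/\xi)$. Three facts make this easy to apply. First, $\chi(\sum_j\pi_j\nu_j)\le\sum_j\chi(\nu_j)$, because $p\ge\pi_j\,\nu_j*\varphi_{\eps^2}$. Second, a law on a ball of radius $\rho\eps$ has $\chi\le e^{4\rho^2}$. Indeed, for $\eps=1$, Jensen's inequality gives
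\[
\imath(u;u+G)\le2\rho^2-\ip{\E U-u}G,\qquad\norm{\E U-u}\le2\rho .
\]
Third, a Gaussian integral gives $\chi(\mathcal N(\mu,B))=\det(I+B/\eps^2)$. We obtain the following bounds.
\begin{center}
\begin{tabular}{ll}
\hline
Model & Bound on $\chi(\nu)$\\
\hline
$\nu$ supported on $k$ balls of radius $\rho\eps$ & $ke^{4\rho^2}$\\
$\nu$ supported on an $\ell$-Lipschitz image of $[0,1]^s$ & $(e\lceil\ell/\eps\rceil)^s$\\
$p=\sum_j\pi_j\mathcal N(\mu_j,\Sigma_j)$ with unknown $\Sigma_j\succeq\eps^2I$ & $\sum_j\det(\Sigma_j/\eps^2)$\\
\hline
\end{tabular}
\end{center}
The second row follows from the first by cutting the cube into $\lceil\ell/\eps\rceil^s$ equal subcubes, with $\rho=\sqrt s/2$. It covers an arbitrary unknown Lipschitz decoder. The exponents of $d$ and $1/\xi$ do not depend on the latent dimension $s$.
\end{remark}

\begin{remark}[Outliers]
Proposition~\ref{prop:anchors} locates a Gaussian component of weight $\alpha$ to accuracy $O(\eps\sqrt{\log(2d/\alpha)})$, within a polynomial-size list, in time $\poly(d/\alpha)$. All other means may have an arbitrary law. This is a list-decoding guarantee under mean-shift contamination, a model studied with a minority of outliers in \cite{DIKP}. When outliers need not pass through the Gaussian channel, statistical query lower bounds indicate that polynomial time forces an error polynomial in $1/\alpha$ \cite{DKS18}.
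\end{remark}

\section*{Limitations}
The noise must be Gaussian with a known positive variance. The polynomial exponents are absolute but very large, and we do not analyze bit complexity. Theorem~\ref{thm:opt} allows polynomially more samples than the competing estimator, so it does not exclude polynomial gaps between statistics and computation. The output is not a Gaussian mixture, and the results do not concern gradient training of neural networks. The KL guarantee requires a bound on $\chi(\nu)$, whereas the Hellinger guarantee holds for every $\nu$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Set $L=\max\{h,L_0,\log d,2\log(8/\xi)\}$ and $\beta=e^{-L}$. Every stage uses fresh samples and will take time $e^{O(L)}$.

We use the following standard facts \cite{Jan}. The Hermite tensors $H_m(y)=\E(y+iG)^{\otimes m}$ are real and satisfy
\[
e^{\ip vy-\norm v^2/2}=\sum_{m\ge0}\frac{\ip{v^{\otimes m}}{H_m(y)}}{m!}.
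\]
For a real tensor $T$ of order $m$ and independent standard Gaussians $G,G'$,
\begin{equation}\label{eq:hermite}
\E\ip T{H_m(G)}^2\le m!\norm T^2,\qquad
\E\bigl|\ip T{(G+iG')^{\otimes m}}\bigr|^2\le2^mm!\norm T^2 .
\end{equation}
Finally, hypercontractivity gives $\norm f_3\le2^{m/2}\norm f_2$ for polynomials of degree at most $m$. Here $\norm\cdot_s$ denotes the norm of $L^s(\varphi)$.

\paragraph{Anchors.}
Apply Proposition~\ref{prop:anchors} with $\rho=5\sqrt L$ and condition on its success. Put $r_1=6C\sqrt L$. Assign each point within $r_1$ of $\cC$ to its nearest anchor, breaking ties in a fixed order. Let $\nu_c$ be the restriction of $\nu$ to the points assigned to $c$. Define
\[
q=\frac1{|\cC|}\sum_c\varphi(\cdot-c),\qquad f_0=\frac1q\sum_c\nu_c*\varphi .
\]
Then $p\ge f_0q$. By Lemma~\ref{lem:heavy},
\begin{equation}\label{eq:mass}
\E_qf_0\ge1-\Tail_\nu(L)-2e^{-L/2}.
\end{equation}
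We have $(\nu_c*\varphi)(c+y)=\varphi(y)E_c(y)$, where
\[
E_c(y)=\int e^{\ip{u-c}y-\norm{u-c}^2/2}\nu_c(du)=\sum_{m\ge0}\frac{\ip{T_{c,m}}{H_m(y)}}{m!},
\qquad T_{c,m}=\int(u-c)^{\otimes m}\nu_c(du).
\]
Minkowski's inequality gives $\norm{E_c}_3\le e^{r_1^2}$, and $\norm{T_{c,m}}\le r_1^m$. Since $\varphi(\cdot-c)\le|\cC|q$, every function $f$ satisfies
\begin{equation}\label{eq:transfer}
\bigl\lVert\varphi(\cdot-c)f(\cdot-c)/q\bigr\rVert_{L^s(q)}\le|\cC|\,\norm f_s,\qquad s\ge1.
\end{equation}
Thus $\norm{f_0}_{L^3(q)}\le\Lambda:=|\cC|^2e^{r_1^2}$.

\paragraph{Features.}
We approximate each $E_c$ in $L^3(\varphi)$ to accuracy $\delta_1:=\beta^3/(4\Lambda^2|\cC|^2)=e^{-O(L)}$. There are three errors.

First, we truncate the series. For $x>0$ we have $(\sqrt2x)^m/\sqrt{m!}\le2^{-m}e^{4x^2}$. By \eqref{eq:hermite} and hypercontractivity, the terms with $m>n$ therefore have total $L^3$ norm at most $2^{-n}e^{4r_1^2}$. Choose $n=O(L)$ so that this is at most $\delta_1/3$.

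Second, we compress the remaining terms. At each anchor apply Lemma~\ref{lem:chain} with $\theta=1/2$, radius $r=\max\{r_1,\sqrt{C_{1/2}n}\}$, tolerance $\delta=\delta_1e^{-4r^2}/6$ and failure probability $\beta/|\cC|$. Its cost and its width bound $D$ are $e^{O(L)}$. Taking $g$ to be the indicator of the points assigned to $c$ gives $\norm{(I-\Pi_{c,m})T_{c,m}}\le r^m\delta$. Replacing each $T_{c,m}$ by $\Pi_{c,m}T_{c,m}$ thus costs at most $2\delta e^{4r^2}=\delta_1/3$ in $L^3$. The resulting polynomial is $\ip{\vartheta_c}{\Phi_c^*}$, where
\[
\vartheta_c=\Bigl(\frac{O_{c,m}T_{c,m}}{\sqrt{m!}}\Bigr)_{m\le n},\qquad
\Phi_c^*(y)=\Bigl(\frac{O_{c,m}H_m(y)}{\sqrt{m!}}\Bigr)_{m\le n}.
\]
Here $\norm{\vartheta_c}^2\le e^{r_1^2}$ and $\norm{\Phi_c^*}_2^2\le(n+1)D$.

Third, we make the features computable. Draw standard Gaussians $G_1,\dots,G_M$ once, and put
\[
\Phi_c(y)=\Bigl(\frac1{M\sqrt{m!}}\sum_{l=1}^M\operatorname{Re}O_{c,m}(y+iG_l)^{\otimes m}\Bigr)_{m\le n}.
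\]
By \eqref{eq:hermite}, $\E\norm{\Phi_c-\Phi_c^*}_2^2\le(n+1)D2^n/M$. For a suitable $M=e^{O(L)}$, Markov's inequality shows that, with probability at least $1-\beta$,
\[
\norm{\Phi_c-\Phi_c^*}_2\le2^{-n/2}e^{-r_1^2/2}\delta_1/3\qquad\text{for all }c.
\]
Hypercontractivity bounds the third error by $\delta_1/3$. Hence $\norm{\ip{\vartheta_c}{\Phi_c}-E_c}_3\le\delta_1$.

\paragraph{Fitting.}
Let $\Psi(x)=\bigl(\varphi(x-c)\Phi_c(x-c)/q(x)\bigr)_{c\in\cC}$ and $\vartheta=(\vartheta_c)_{c\in\cC}$. By \eqref{eq:transfer}, all hypotheses of Lemma~\ref{lem:fit} hold with $S=|\cC|^2(1+\sqrt{(n+1)D})$. Let $w$ be its output and set $\widehat p=wq/\E_qw$. Then
\[
\int\sqrt{p\widehat p}\ge\frac{\E_q\sqrt{wf_0}}{\sqrt{1+5\beta}}\ge\E_qf_0-6\beta .
\]
With \eqref{eq:mass}, this gives $\Hel^2(\widehat p,p)\le\Tail_\nu(L)+8e^{-L/2}\le\Tail_\nu(h)+\xi$. The total failure probability is at most $4\beta\le\xi$. We also record that
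\begin{equation}\label{eq:ratio}
w\ge\beta,\qquad\E_qw^2\le W_*:=2+\Lambda^2S^2/\beta=e^{O(L)}.
\end{equation}

To sample, propose from $q$ and accept with probability $\min\{1,w/B\}$, where $B=W_*/(\beta\xi)$. The expected number of proposals is at most $B/\beta$. The total variation error is at most $\E_q(w-B)_+/\E_qw\le W_*/(B\beta)=\xi$.\qed

\section{Deferred proofs for the anchor construction}\label{app:anchors}

\subsection{Anti-concentration}

A standard complex Gaussian vector is $W=(G+iG')/\sqrt2$.

\begin{lemma}\label{lem:small}
There is an absolute constant $C_0\ge1$ with the following property. Let $F:(\mathbb C^d)^m\to\mathbb C$ be multilinear. Let $\zeta_l=a+sW_l$, with $a,s$ fixed and $W_l$ independent standard complex Gaussians, and put $Y=F(\zeta_1,\dots,\zeta_m)$. For $B>0$ and $0<\lambda\le1/4$,
\[
\PP(|Y|\le B)\le e^{C_0\lambda^2m}\Bigl(\frac B{|\E Y|}\Bigr)^\lambda
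\qquad\text{and}\qquad
\PP(|Y|\le B)\le\frac{C_0^mB}{(\E|Y|^2)^{1/2}} .
\]
\end{lemma}

\begin{proof}
A bound with zero denominator is vacuous. Let $\phi$ be a uniform angle, let $0\le t\le1$, and put $X=\log|1+te^{i\phi}|$. Jensen's formula gives $\E X=0$. Also $|\sin\phi|\le e^X\le2$, so $\E e^{|X|/2}$ is bounded by an absolute constant. Therefore
\[
\E e^{-\lambda X}\le1+\tfrac12\lambda^2\,\E[X^2e^{|X|/4}]\le e^{C_0\lambda^2}.
\]
The final bound also holds for $t>1$, since $|1+te^{i\phi}|\ge|1+t^{-1}e^{-i\phi}|$. Now put $Y_l=F(\zeta_1,\dots,\zeta_l,a,\dots,a)$, so that $Y_0=\E Y$. Given $\zeta_1,\dots,\zeta_{l-1}$, the increment $Y_l-Y_{l-1}$ is rotation invariant in $\mathbb C$. Hence the conditional mean of $|Y_l|^{-\lambda}$ is at most $e^{C_0\lambda^2}|Y_{l-1}|^{-\lambda}$. Iteration and Markov's inequality give the first claim.

For the second claim, consider a scalar $X=y+tW$ with $t>0$ and $|y|^2+t^2=1$. Either $t\ge1/2$ or $|y|\ge\sqrt3/2$. In both cases the density of $X$ on the disc of radius $1/2$ about zero is bounded by an absolute constant. Enlarging $C_0$, we get $\E|X|^{-1}\le C_0$, and this is trivial for $t=0$. Next let $X$ be a vector whose coordinates are multiples of such scalars. Then $\norm X^2/\E\norm X^2$ is a convex combination of the variables $|X_j|^2/\E|X_j|^2$. Convexity of $x^{-1/2}$ gives
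\[
\E\norm X^{-1}\le C_0(\E\norm X^2)^{-1/2}.
\]
Put $S_l^2=\E[|Y|^2\mid\zeta_1,\dots,\zeta_l]$. Expand $Y$ in an $L^2$-orthonormal basis of the multilinear forms in $\zeta_{l+1},\dots,\zeta_m$. This exhibits $S_l$ as the norm of a vector that is linear in $\zeta_l$. So $\E[S_l^{-1}\mid\zeta_1,\dots,\zeta_{l-1}]\le C_0S_{l-1}^{-1}$. Iterate and apply Markov's inequality again.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

Set
\[
b=\lceil4C_0/\theta\rceil,\qquad\tau=\frac{2^{-b}\delta^2}{3n},\qquad
D=\frac{4de^{4\theta n}}{\tau^2},\qquad B=2e^{\theta n}\sqrt{Dd},
\]
and $C_\theta=\max\{36\cdot4^b,\,4(b+1)/\theta\}$. Then $D$ satisfies the stated bound.

\paragraph{Splitting a sample.}
Let $k=2n(b+1)$. Given $Z$, draw independent standard Gaussians $G_l,G_l'$ for $l\le k$, and let $\bar G$ be the average of the $G_l$. Define
\[
\zeta_l=\frac1r\Bigl(Z-c+\sqrt k\,(G_l-\bar G)+i\sqrt k\,G_l'\Bigr).
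\]
The Gaussian vectors $G+\sqrt k(G_l-\bar G)$ have covariance $kI$ and zero cross-covariances. So, given $a$, the $\zeta_l$ are independent copies of $a+sW$, with $s^2=2k/r^2\le\theta$.

\paragraph{The test.}
Suppose $O_{m-1}$ has been built with $D_{m-1}\le D$, and condition on it. Put $P=O_{m-1}\otimes I_d$ and $f(a)=Pa^{\otimes m}$. The matrix $P$ has at most $Dd$ rows, and they are orthonormal. Split a fresh sample. Apply $P$ to the tensor products of $2b+2$ disjoint groups of $m$ copies, obtaining vectors $F_1,\dots,F_{2b+2}$. Given $a$, these are independent, with
\[
\E[F_j\mid a]=f(a),\qquad\E[F_jF_j^*\mid a]=\Sigma(a):=P(aa^\top+s^2I)^{\otimes m}P^\top .
\]
For $j\le b$ let $Y_j=F_{2j-1}^\top F_{2j}$, without complex conjugation. This is multilinear in $2m$ copies. Because $f(a)$ and $\Sigma(a)$ are real,
\[
\E[Y_j\mid a]=\norm{f(a)}^2,\qquad\E[|Y_j|^2\mid a]=\norm{\Sigma(a)}_F^2 .
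\]
The sample passes if $|Y_j|\le B$ for all $j\le b$. Its conditional probability of passing is $\omega(a)=\PP(|Y_1|\le B\mid a)^b$.

If $\norm a\le1$, then $\norm{\Sigma(a)}_F\le\sqrt{Dd}\,(1+\theta)^m\le B/2$. Markov's inequality gives
\begin{equation}\label{eq:near}
\omega(a)\ge2^{-b}\qquad(\norm a\le1).
\end{equation}
For every $a$, Lemma~\ref{lem:small} with $\lambda=1/b$ gives
\begin{equation}\label{eq:far}
\omega(a)\norm{f(a)}^2\le e^{2C_0m/b}B\le e^{\theta n}B,\qquad
\omega(a)\norm{\Sigma(a)}_F^2\le C_0^{4n}B^2 .
\end{equation}
The second bound uses only two of the $b$ tests.

\paragraph{Extending the chain.}
Let $\Xi$ be the symmetric part of $\operatorname{Re}(F_{2b+1}F_{2b+2}^\top)$ if the sample passes, and zero otherwise. By \eqref{eq:far},
\[
\E\norm\Xi_F^2\le\E[\omega\,(\tr\Sigma)^2]\le Dd\,C_0^{4n}B^2 .
\]
Its mean is $A=\E[\omega ff^\top]\succeq0$, and $\tr A\le e^{\theta n}B$. Average $\lceil nDd\,C_0^{4n}B^2/(\beta\tau^2)\rceil$ independent copies of $\Xi$ to obtain $\widehat A$. With probability at least $1-\beta/n$, we have $\norm{\widehat A-A}_F\le\tau$. Assume that this holds at every step.

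Let the rows of $V_m$ be orthonormal eigenvectors of $\widehat A$ for all eigenvalues above $2\tau$. By Weyl's inequality,
\[
D_m\le\frac{\tr A}\tau\le\frac{2e^{2\theta n}\sqrt{Dd}}\tau=D .
\]
The induction on the width closes because the threshold $B$ grows only like $\sqrt D$.

\paragraph{The error.}
We show by induction on $m$ that, for all $g$ vanishing outside $B(c,r)$,
\begin{equation}\label{eq:ind}
\bigl\lVert(I-\Pi_m)\E[g\,a^{\otimes m}]\bigr\rVert^2\le\frac mn\delta^2\,\E g^2 .
\end{equation}
The case $m=0$ is trivial. For the step, use the decomposition into mutually orthogonal projections
\[
I-\Pi_m=(I-\Pi_{m-1})\otimes I_d+P^\top(I-V_m^\top V_m)P .
\]
Apply the induction hypothesis to each function $ga_j$, where $a_j$ is a coordinate of $a$. The first projection contributes
\[
\sum_{j=1}^d\bigl\lVert(I-\Pi_{m-1})\E[g\,a_j\,a^{\otimes(m-1)}]\bigr\rVert^2
\le\frac{m-1}n\delta^2\,\E[g^2\norm a^2]\le\frac{m-1}n\delta^2\,\E g^2 .
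\]
For a unit vector $v\in\ker V_m$ we have $v^\top Av\le3\tau$. By Cauchy--Schwarz and \eqref{eq:near},
\[
\bigl(\E[g\ip v{f(a)}]\bigr)^2\le2^b\,v^\top Av\;\E g^2\le\frac{\delta^2}n\,\E g^2 .
\]
The supremum over $v$ bounds the contribution of the second projection. This proves \eqref{eq:ind}. The sample and operation counts above are polynomial as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:round}}

Write $V_m(y\otimes x)=\sum_{j=1}^dx_jV_{m,j}y$. Compute the positive semidefinite matrices
\[
E_n=I/D_n,\qquad E_{m-1}=\sum_jV_{m,j}^\top E_mV_{m,j}.
\]
Draw independent standard Gaussians $g_1,\dots,g_n\in\R^d$. Put $y_m=O_m(g_1\otimes\dots\otimes g_m)$ and $Q_m=y_m^\top E_my_m$. The recursion for $E_m$ shows that $(Q_m)$ is a martingale. The tensor $\mathbf g=g_1\otimes\dots\otimes g_n$ has identity second moment, so $Q_0=\E Q_n=1$. Each $Q_m$ is thus a nonzero nonnegative polynomial, and is positive almost surely. Define the $d\times d$ matrix
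\[
(\sigma_m)_{jk}=\frac{y_{m-1}^\top V_{m,j}^\top E_mV_{m,k}\,y_{m-1}}{Q_{m-1}} .
\]
It is positive semidefinite, has trace one, and depends only on $g_1,\dots,g_{m-1}$. Moreover $Q_m=Q_{m-1}\,g_m^\top\sigma_mg_m$. The procedure outputs a top unit eigenvector of each $\sigma_m$.

Let $\mathcal G$ be the event that $v^\top\sigma_mv>0.99$ for some $m$. For that $m$, all other eigenvalues are below $0.01$, so the output $\widehat v$ has $\ip v{\widehat v}^2\ge0.98$. This implies $\min_\pm\norm{\widehat v\pm v}\le1/5$. It remains to bound $\PP(\mathcal G)$ from below.

Put $X=\ip{v^{\otimes n}}{\mathbf g}=\prod_m\ip v{g_m}$. By Jensen's inequality,
\begin{equation}\label{eq:aff}
\E\bigl[|X|\sqrt{Q_n}\bigr]\ge\frac{\norm{\E[X\,O_n\mathbf g]}}{\sqrt{D_n}}
=\frac{\norm{O_nv^{\otimes n}}}{\sqrt{D_n}}\ge2e^{-c_0n}.
\end{equation}
On the other hand, let $\sigma\succeq0$ have trace one and put $t=v^\top\sigma v$. Conditioning on the standard normal variable $z=\ip vg$ and using concavity of the square root gives
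\[
\E\bigl[|\ip vg|\sqrt{g^\top\sigma g}\bigr]\le\E\bigl[|z|\sqrt{tz^2+1-t}\bigr].
\]
The right side is continuous in $t$. By Cauchy--Schwarz it is strictly below one for $t<1$. Choose $c_0\in(0,1/5]$ so that it is at most $e^{-c_0}$ on $[0,0.99]$. Integrating $g_n,\dots,g_1$ in turn yields
\[
\E\bigl[\mathbf 1_{\mathcal G^c}|X|\sqrt{Q_n}\bigr]
=\E\prod_{m=1}^n\mathbf 1_{\{v^\top\sigma_mv\le0.99\}}|\ip v{g_m}|\sqrt{g_m^\top\sigma_mg_m}\le e^{-c_0n}.
\]
Subtract this from \eqref{eq:aff}. H\"older's inequality, with $\E X^4=3^n$ and $\E Q_n=1$, gives $e^{-c_0n}\le\PP(\mathcal G)^{1/4}3^{n/4}$. Hence $\PP(\mathcal G)\ge3^{-n}e^{-4c_0n}\ge e^{-2n}$.\qed

\subsection{Proof of Proposition~\ref{prop:anchors}}

Call $u$ heavy if $\nu(B(u,\rho))\ge e^{-2L}$. Choose a maximal family $u_1,\dots,u_k$ of heavy points at pairwise distances greater than $2\rho$. The balls $B_j=B(u_j,\rho)$ are disjoint, so $k\le e^{2L}$. Every heavy point is within $2\rho$ of some $u_j$, so it suffices to approximate the $u_j$.

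A \emph{batch} consists of $N_1=\lceil e^{3L}\rceil$ fresh samples. Except with probability $e^{2L}\exp(-e^L)$, each $B_j$ contains the latent variable of some sample in the batch. Fix
\[
\theta=c_0/16,\qquad n=\lceil C_1L\rceil,\qquad r_*=C_2(\rho+\sqrt L),
\]
where first $C_1$ and then $C_2$ are chosen as large absolute constants. We maintain a radius $r$ and a set $\cC$ of at most $N_1$ points such that every $u_j$ is within $r$ of $\cC$.

Initially, $\cC$ is one batch and $r=r_*+\sqrt d$. This is valid because all noise vectors in the batch have norm at most $\sqrt d+4\sqrt L$, except with probability $N_1e^{-8L}$. While $r\ge r_*$, we perform the following round and replace $r$ by $(1-\theta/2)r$.

\paragraph{Proposing candidates.}
At each $c\in\cC$, apply Lemma~\ref{lem:chain} with radius $r+\rho$, tolerance $\delta=\frac12e^{-L-2\theta n}$ and failure probability $e^{-6L}$. Its radius condition holds for large $C_2$. If $D_n\ge1$, run the procedure of Lemma~\ref{lem:round} independently $\lceil e^{3n}\rceil$ times. The candidates are all $c\in\cC$ and all points $c\pm r\widehat v$, where $\widehat v$ is an output at $c$.

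We claim that each $u_j$ is within $(1-\theta)r$ of a candidate. Let $c$ be its nearest anchor. We may assume $\norm{u_j-c}>(1-\theta)r$. Put
\[
v=\frac{u_j-c}{\norm{u_j-c}},\qquad a=\frac{U-c}{r+\rho},\qquad T=\E[a^{\otimes n}\mid U\in B_j].
\]
For large $C_2$ we have $\rho\le\theta r/10$. On $B_j$ it follows that $\norm a\le1$ and
\[
\ip av\ge\frac{(1-\theta)r-\rho}{r+\rho}\ge1-1.2\,\theta\ge e^{-2\theta}.
\]
Thus $\norm T\le1$ and $\ip T{v^{\otimes n}}\ge e^{-2\theta n}$. Taking $g=\mathbf 1_{B_j}/\nu(B_j)$ in Lemma~\ref{lem:chain} gives $\norm{(I-\Pi_n)T}\le\delta e^L$. Therefore
\[
\norm{O_nv^{\otimes n}}\ge\ip{\Pi_nT}{v^{\otimes n}}\ge\tfrac12e^{-2\theta n}.
\]
The width bound and $c_0=16\theta$ give
\[
2\sqrt{D_n}\,e^{-c_0n}\le8\sqrt{C_\theta d}\;n\,e^{2L-10\theta n}\le\tfrac12e^{-2\theta n},
\]
where the last step holds for large $C_1$ because $d\le e^L$. So Lemma~\ref{lem:round} applies. Except with probability $\exp(-e^n)$, some candidate is within $r/5+\theta r\le(1-\theta)r$ of $u_j$. This proves the claim.

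\paragraph{Pruning.}
Draw a batch, and keep only the candidate nearest to each sample. There are $e^{O(L)}$ candidates, with an implied constant that does not depend on $C_2$. By a Gaussian union bound there is $t=O(\sqrt L)$, also independent of $C_2$, such that
\[
|\ip G{x-x'}|\le t\norm{x-x'}
\]
for all candidates $x,x'$ and all noise vectors $G$ in the batch, except with probability $e^{-3L}$. If $x$ is nearest to $U+G$, then for every candidate $x'$,
\[
\norm{U-x}^2-\norm{U-x'}^2\le2\ip G{x-x'}\le2t\bigl(\norm{U-x}+\norm{U-x'}\bigr).
\]
Hence $\norm{U-x}\le\norm{U-x'}+2t$. Apply this to a sample with $U\in B_j$. For large $C_2$, the retained candidate is at distance at most $(1-\theta)r+2\rho+2t\le(1-\theta/2)r$ from $u_j$.

There are $O(\log(2d))=O(L)$ rounds, each of cost $e^{O(L)}$. For large $L_0$, the initialization and each round fail with probability at most $e^{-2L}$, and the total failure probability is at most $e^{-L}$. At the end, every heavy point is within $r_*+2\rho$ of $\cC$.\qed

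\section{Proof of Lemma~\ref{lem:fit}}\label{app:fit}

Put $\Gamma=\Lambda^2/\beta$, $\kappa=S/\beta$ and $\mathcal K=\{A\succeq0:\tr A\le\Gamma\}$. The Frobenius diameter of $\mathcal K$ is at most $2\Gamma$. For $A\in\mathcal K$ define
\[
w_A=\bigl(\beta^2+\kappa^{-2}\norm\Psi^2+\Psi^\top A\Psi\bigr)^{1/2},\qquad
\mathcal J(A)=2\,\E_p\log\frac{w_A}{w_0}-2\,\E_qw_A .
\]
Then $w_A\ge\beta$, $\norm\Psi\le\kappa w_A$, $\E_qw_0\le\sqrt2\beta$ and $\E_qw_A^2\le2+\Gamma S^2$. The gradient is
\[
\nabla\mathcal J(A)=\E_p\frac{\Psi\Psi^\top}{w_A^2}-\E_q\frac{\Psi\Psi^\top}{w_A}.
\]
The objective need not be concave. We only need an approximate stationary point.

\paragraph{Finding a stationary point.}
The second derivative of $\mathcal J$ in a direction $E$ has absolute value at most
\[
\E_p\frac{(\Psi^\top E\Psi)^2}{w_A^4}+\frac12\E_q\frac{(\Psi^\top E\Psi)^2}{w_A^3}\le2\kappa^4\norm E_F^2 .
\]
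Also $\mathcal J(0)\ge-1$, and $\mathcal J\le\log(1+\Gamma\kappa^2)$ on $\mathcal K$.

Start at $A=0$. At each iteration, use fresh samples to form an estimate $\widehat\nabla$ of the gradient with Frobenius error at most $\beta/(2\Gamma)$. Find a maximizer $A^+$ of $\ip{\widehat\nabla}\cdot$ over $\mathcal K$. One may take either $0$ or $\Gamma vv^\top$ for a top unit eigenvector $v$. Stop if $\ip{\widehat\nabla}{A^+-A}\le2\beta$. Otherwise move to $A+\lambda(A^+-A)$, where $\lambda=\beta/(8\kappa^4\Gamma^2)$.

Each move raises $\mathcal J$ by at least $\lambda\beta-4\lambda^2\kappa^4\Gamma^2=\lambda\beta/2$, so there are polynomially many iterations. Both random matrices in the gradient have mean squared Frobenius norm at most $\kappa^4$. By Chebyshev's inequality, polynomially many samples make all estimates accurate with probability at least $1-\beta$. At termination,
\begin{equation}\label{eq:stat}
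\ip{\nabla\mathcal J(A)}{A'-A}\le3\beta\qquad\text{for all }A'\in\mathcal K .
\end{equation}
We output $w=w_A$.

\paragraph{Every stationary point is accurate.}
Since $\Psi^\top A\Psi=w^2-w_0^2$ and $w\ge w_0$,
\[
\ip{\nabla\mathcal J(A)}A=\E_p\Bigl[1-\frac{w_0^2}{w^2}\Bigr]-\E_q\Bigl[w-\frac{w_0^2}w\Bigr]
\le1-\E_qw+\E_qw_0\le1 .
\]
Taking $A'=0$ in \eqref{eq:stat} gives $\E_qw\le1+5\beta$. Taking $A'=\vartheta\vartheta^\top/\beta$ gives
\[
\vartheta^\top\nabla\mathcal J(A)\vartheta\le\beta(1+3\beta)\le2\beta .
\]
Let $f=|\ip\vartheta\Psi|$. The function $f^2/w^2$ is nonnegative, so the unknown remainder $p-f_0q$ can be discarded:
\[
\E_q\frac{f^2(f_0-w)}{w^2}\le\E_p\frac{f^2}{w^2}-\E_q\frac{f^2}w\le2\beta .
\]
We have $\norm{f-f_0}_{L^3(q)}\le\beta^3/(4\Lambda^2)$, $\norm f_{L^3(q)}\le2\Lambda$ and $w\ge\beta$. By H\"older's inequality, replacing $f_0$ by $f$ on the left costs at most $\beta$. Thus $\E_q[f^2(f-w)/w^2]\le3\beta$.

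For every $y\ge0$,
\[
\tfrac12y^2(y-1)-(y-\sqrt y)=(\sqrt y-1)\Bigl(\tfrac12y^2(1+\sqrt y)-\sqrt y\Bigr)\ge0,
\]
because the two factors have the same sign. Put $y=f/w$, multiply by $w$, and integrate. This gives $\E_q\sqrt{wf}\ge\E_qf-\frac32\beta$. Finally,
\[
\E_q\sqrt{wf_0}\ge\E_q\sqrt{wf}-\bigl(\E_qw\;\E_q|f-f_0|\bigr)^{1/2}\ge\E_qf_0-3\beta,
\]
using $\E_q|f-f_0|\le\beta^3/4$ and $\E_qw\le2$.\qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Fix $\nu\in\cF$ and an estimator. Throughout, $\imath$ is the information density of $\nu$. Let $M=\lceil N/\xi\rceil$, so that $N/M\le\xi$ and $Me^{-h}\le\xi^2$. Draw $u_1,\dots,u_M$ independently from $\nu$, and let $\nu_M$ be their empirical measure. Almost surely $\nu_M\in\cF$.

Run the estimator on $N$ samples from $p_M=\nu_M*\varphi$, generated by choosing $N$ uniform indices. Let $S$ be the set of chosen indices and $\widetilde p$ the output. Define
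\[
\Omega=\bigcup_{j\notin S}\{z:\imath(u_j;z)>h\}.
\]
Given $S$ and everything the estimator observes, the points $u_j$ with $j\notin S$ still have law $\nu$. For each fixed $z$ we have $\int e^{\imath(u;z)}\nu(du)=1$. By Markov's inequality, $z$ lies in $\Omega$ with conditional probability at most $Me^{-h}$. Hence $\E\,\widetilde p(\Omega)\le\xi^2$.

On the other hand, the component centered at an unobserved $u_j$ gives $\Omega$ expected mass at least $\Tail_\nu(h)$. So $\E\,p_M(\Omega)\ge(1-\xi)\Tail_\nu(h)$. Cauchy--Schwarz on $\Omega$ and on its complement gives
\[
\int\sqrt{\widetilde p\,p_M}\le\sqrt{\widetilde p(\Omega)}+\sqrt{1-p_M(\Omega)}
\le\sqrt{\widetilde p(\Omega)}+1-\tfrac12p_M(\Omega).
\]
Taking expectations, $\E\,\Hel^2(\widetilde p,p_M)\ge\frac12\Tail_\nu(h)-\frac32\xi$. The worst-case risk over $\cF$ is at least this average, which proves the first claim. The second follows from Theorem~\ref{thm:main}, since its failure event contributes at most $\xi$ to the risk.\qed

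\section{Proof of Theorem~\ref{thm:diff}}\label{app:diff}

Set
\[
\lambda=1+\frac\xi{3h},\qquad K=\Bigl\lceil\frac{\log(2R/\xi)}{\log\lambda}\Bigr\rceil,\qquad
\eta_k=\lambda^{k-K},\qquad t_k=\eta_k^{-1}-1,\qquad\delta=\Bigl(\frac\xi{54Kd}\Bigr)^2 .
\]
Apply Theorem~\ref{thm:main} with accuracy $\xi'=\delta^2/64$ and threshold $h+\log(1/\xi')$. By \eqref{eq:chi}, $\Hel^2(\widehat p,p)\le2\xi'$, and so $\norm{\widehat p-p}_{L^1}\le\delta/2$.

\paragraph{From the density to the scores.}
Fix $t>0$ and put $\widehat p_t=\widehat p*\varphi_t$. Young's inequality gives
\[
\norm{\widehat p_t-p_t}_{L^1}\le\delta/2,\qquad\norm{\partial_j\widehat p_t-\partial_jp_t}_{L^1}\le\delta/(2\sqrt t).
\]
Let $\bar w=w/\E_qw$ and $z_c(x,G)=c+\frac{x-c}{1+t}+\sqrt{\frac t{1+t}}\,G$. Gaussian conditioning gives
\[
\bigl(\widehat p_t(x),\nabla\widehat p_t(x)\bigr)
=\frac1{|\cC|}\sum_c\varphi_{1+t}(x-c)\,
\E_G\Bigl[\bar w(z_c)\Bigl(1,\frac{z_c-x}t\Bigr)\Bigr].
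\]
Replace $\E_G$ by an average over $M$ Gaussian vectors drawn once, and call the result $(a(x),b(x))$. If $c$ is uniform and $x\sim\varphi_{1+t}(\cdot-c)$, then $z_c\sim q$, and $x-z_c\sim\varphi_t$ is independent of $z_c$. By Cauchy--Schwarz,
\[
\E\norm{a-\widehat p_t}_{L^1}\le\sqrt{\E_q\bar w^2/M},\qquad
\E\norm{b_j-\partial_j\widehat p_t}_{L^1}\le\sqrt{\E_q\bar w^2/(tM)} .
\]
By \eqref{eq:ratio} and Markov's inequality, a polynomial $M$ ensures the following with probability at least $1-\xi/2$. For all coordinates $j$ and all $t\in\{t_0,\dots,t_{K-1}\}$,
\[
\norm{a-p_t}_{L^1}\le\delta,\qquad\norm{b_j-\partial_jp_t}_{L^1}\le\delta/\sqrt t .
\]

Let $\clip_\ell$ denote projection onto $[-\ell,\ell]$. Put $\ell=\delta^{-1/4}t^{-1/2}$ and $\widehat s_{t,j}=\clip_\ell(b_j/a)$. The unknown constant $\E_qw$ cancels in this ratio. We have $a\clip_\ell(b_j/a)=\clip_{a\ell}(b_j)$, and clipping is $1$-Lipschitz in both its level and its argument. Therefore
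\[
p_t\,|\widehat s_{t,j}-\clip_\ell s_{t,j}|\le|b_j-\partial_jp_t|+2\ell|a-p_t| .
\]
Integrating, and bounding the difference of clipped values by $2\ell$, gives $\E_{p_t}(\widehat s_{t,j}-\clip_\ell s_{t,j})^2\le6\sqrt\delta/t$. By Tweedie's formula, $\sqrt t\,s_{t,j}$ is a conditional mean of a standard normal variable. Hence $\E_{p_t}(s_{t,j}-\clip_\ell s_{t,j})^2\le\ell^{-2}\E_{p_t}s_{t,j}^4\le3\sqrt\delta/t$. Together,
\begin{equation}\label{eq:score}
t\,\E_{p_t}\norm{\widehat s_t-s_t}^2\le18d\sqrt\delta .
\end{equation}

\paragraph{The sampler.}
Let $Y(\eta)=\eta U+B_\eta$ for an independent Brownian motion $B$, so that $Y(1)\sim p$. The current value of $Y$ is sufficient for $U$, so $Y$ is Markov. Write $I(\eta)=I(U;Y(\eta))$, and let $\mmse(\eta)$ be the minimum mean-square error for estimating $U$ from $Y(\eta)$. This function is nonincreasing, and the I-MMSE identity \cite{GSV} states that $I(\eta)=\frac12\int_0^\eta\mmse$.

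Put $\Delta_k=\eta_k-\eta_{k-1}$ and $e_k=\eta_k^{-2}\E_{p_{t_k}}\norm{\widehat s_{t_k}-s_{t_k}}^2$. By Tweedie's formula and orthogonality,
\[
\E\norm{U-\widehat M_k(Y(\eta_k)/\eta_k)}^2=\mmse(\eta_k)+e_k .
\]
Apply the identity $\KL(P_Y\|Q)=\E\,\KL(P_{Y\mid U}\|Q)-I(U;Y)$ to the initial law and, conditionally, to each transition of \eqref{eq:sampler}. The information terms sum to $I(1)$. The chain rule and data processing give
\[
\KL(p\,\|\,\widehat P)\le\frac{\eta_0R}2+\frac12\sum_{k=1}^K\Delta_k\bigl(\mmse(\eta_{k-1})+e_{k-1}\bigr)-I(1).
\]
The first term is at most $\xi/4$. Monotonicity of $\mmse$ gives
\[
\tfrac12\Delta_k\mmse(\eta_{k-1})\le\lambda\bigl(I(\eta_{k-1})-I(\eta_{k-1}/\lambda)\bigr).
\]
These bounds telescope to at most $\lambda I(1)$, and $(\lambda-1)I(1)\le\xi/3$ by \eqref{eq:chi}. Finally, $t_{k-1}\ge\lambda-1$ implies
\[
\Delta_k\eta_{k-1}^{-2}=(\lambda-1)(1+t_{k-1})\le2t_{k-1}.
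\]
By \eqref{eq:score}, the score errors contribute at most $18Kd\sqrt\delta=\xi/3$. The three contributions sum to less than $\xi$, and the total failure probability is at most $\xi'+\xi/2\le\xi$.\qed

\end{document}
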